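\documentclass[conference]{IEEEtran}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor}
\usepackage{mdframed}
\usepackage[bookmarks=true]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\mdfdefinestyle{res}{hidealllines=true,backgroundcolor=black!8,
  innerleftmargin=.1cm,innerrightmargin=.1cm}
\surroundwithmdframed[style=res]{theorem}
\surroundwithmdframed[style=res]{proposition}
\surroundwithmdframed[style=res]{corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{^{\intercal}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_M}
\newcommand{\KP}{K_{\mathrm P}}
\newcommand{\KD}{K_{\mathrm D}}
\newcommand{\Mt}{\check M_\theta}
\newcommand{\Ct}{\check C_\theta}
\newcommand{\Dt}{\check D_\theta}
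\newcommand{\Vt}{\check V_\theta}
\newcommand{\gth}{\check g_\theta}
\newcommand{\tc}{\check\tau_{\mathrm c}}
\newcommand{\tff}{\check\tau_{\mathrm{FF}}}
\newcommand{\cx}{\check x}

\begin{document}

\title{A Sharp Damping Condition for Global Practical\\
Tracking with Learned Lagrangian Latent Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Controllers built on learned reduced-order models act on a few coordinates of a mechanical system and leave the others to their natural dynamics.
For the latent PD+ law of Friedl et al., input-to-state stability (ISS) is known locally, for the latent and projected errors, as long as the full state stays near the training data. Its extension to the full system was conjectured.
This paper analyzes the same law globally, for plants with bounded inertia, a confining potential, and damping along the fibers of the encoder.
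We introduce a ratio $\kappa$ between the power that the reference injects into the fibers and the power dissipated there.
If $\kappa<1$, every sufficiently large gain $k$ brings all trajectories into one ball and reduces the latent error exponentially to $O(1/k)$, from every initial state.
The encoder and the learned dynamics must obey growth bounds, but need be neither aligned nor accurate.
Under the same hypotheses, we characterize when the full state satisfies a global ISS estimate uniformly in large gains.
The threshold $1$ cannot be improved: on a four-degree-of-freedom family with an exact reduced model, $\kappa>1$ forces a tracking error that no choice of gains removes. This disproves the conjecture, read as a statement about robustness to modeling errors.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Soft robots and deformable objects have many more degrees of freedom (DoFs) than a model-based controller can account for.
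For fully-actuated Lagrangian systems with known dynamics, the PD+ law and its relatives track smooth references with strong guarantees~\cite{paden,slotine,wen}.
When such a law is designed on a reduced-order model (ROM), it also excites the DoFs that the ROM discards. This effect has long been studied in flexible structures under the name of spillover~\cite{balas}.

Reduced-order Lagrangian neural networks (RO-LNNs)~\cite{rolnn} learn a structure-preserving ROM from data through a constrained autoencoder~\cite{otto}.
Friedl et al.~\cite{friedl} formulated a PD+ law in their latent space, following work on regulation by Lepri et al.~\cite{lepri}.
They proved that the latent and projected errors are locally exponentially input-to-state stable (ISS) with respect to a modeling and an alignment disturbance~\cite[Thms.~1, 2]{friedl}.
These disturbances depend on the full state. They are bounded while it remains in a compact neighborhood of the training data, which a small latent error does not ensure.
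Stability of the full system was left as a conjecture~\cite[Conj.~1]{friedl}.

A similar gap appears elsewhere in latent control. The Lyapunov certificates transferred by Lutkus et al.~\cite{lutkus25} bound the encoded state, and the recent full-state guarantees of~\cite{lutkus26} concern linear time-invariant plants.
Classical high-gain results~\cite{byrnes,teel} do address the hidden dynamics. However, they presuppose stable zero dynamics and generally require a gain that grows with the set of initial states.
For mechanical systems, zero dynamics have been analyzed for flexible links~\cite{deluca} and for a class of multibody systems with constant inertia~\cite{lanza}.
Pustina et al.~\cite{pustina} recently obtained global guarantees for collocated control of soft robots with constant references.
A moving reference raises a further difficulty, since it does work on the hidden DoFs. This mechanism is familiar from autoparametric resonance~\cite{tondl} and from control by moving constraints~\cite{bressan}.

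In this paper, we bound this work by a geometric ratio $\kappa$, proportional to the reference speed (Sec.~\ref{sec:kappa}).
Under growth and confinement conditions, and for large gains, $\kappa<1$ makes the guarantees of~\cite{friedl} global. Boundedness of the full state becomes a conclusion, and the modeling and alignment errors need not be small (Sec.~\ref{sec:latent}).
No stability of the zero dynamics is assumed at this stage.
We then determine when the full state converges as well (Sec.~\ref{sec:full}), and study the limits of these results on exact ROMs (Sec.~\ref{sec:exact}).

In summary, we contribute \emph{(1)} global practical tracking for the unmodified law of~\cite{friedl} under the conditions above, \emph{(2)} a necessary and sufficient condition for gain-uniform full-order ISS in that setting, and \emph{(3)} a family of plants which shows that the threshold $\kappa=1$ is optimal and that an exact ROM with a damped nullspace does not imply full-order stability.

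\section{Preliminaries}
\label{sec:prelim}
This section fixes the plant, the reduction, and the control law. All system maps are smooth. The letters $c$ and $L$ denote small and large positive constants that may change from line to line.

\subsection{Lagrangian Systems and Covariant Derivatives}
We consider a system with configuration $q\in\R^n$, state $X=(q,\dot q)$, and dynamics
\begin{equation}
\label{eq:plant}
M(q)\ddot q+\big(C(q,\dot q)+D(q)\big)\dot q+g(q)=\tau_{\mathrm c}+f(t).
\end{equation}
Here $M\succ0$ is the inertia, $C$ is the Coriolis matrix formed from its Christoffel symbols, $D\succeq0$ is the damping, and $g$ is the gradient of the potential $V$. The external force $f$ is measurable with $\|f\|_\infty\le\bar f$, where $\bar f$ is arbitrary but fixed.

The inertia defines the metric $\ip{v}{w}=v\T Mw$. The covariant derivatives of a vector field $Z(q)$ and of a vector $w(t)$ along a trajectory are
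\begin{align*}
\nabla_vZ&=dZ\,v+M^{-1}C(q,v)Z,\\
\nabla_tw&=\dot w+M^{-1}C(q,\dot q)w.
\end{align*}
They obey the product rule for $\ip{\cdot}{\cdot}$. Writing $\partial_ZM$ for the derivative of $M$ in the direction $Z$, we have
\begin{equation}
\label{eq:stretch}
\ip{\nabla_vZ}{v}=v\T M\,dZ\,v+\tfrac12v\T(\partial_ZM)v.
\end{equation}

\subsection{Encoders and Their Fibers}
A RO-LNN consists of an encoder $\rho:\R^n\to\R^d$ with $d<n$, a decoder $\varphi$ with $\rho\circ\varphi=\mathrm{id}$, and latent dynamics
\begin{equation}
\label{eq:rom}
\Mt(y)\ddot y+\big(\Ct(y,\dot y)+\Dt(y)\big)\dot y+\gth(y)=\check\tau
\end{equation}
of the same form as~\eqref{eq:plant}, with potential $\Vt$.
We write $y=\rho(q)$ and $J=d\rho$. The level sets of $\rho$ are its \emph{fibers}, and vectors in the nullspace $\ker J$ are \emph{vertical}.
Throughout, we assume that $\rho$ extends to a diffeomorphism $q\mapsto(y,z)$ of $\R^n$. After subtracting a function of $y$ from $z$, the image of $\varphi$ is $\{z=0\}$.

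We call $\rho$ a \emph{constrained encoder} if it is a finite composition of surjective affine maps and componentwise activations
\begin{equation}
\label{eq:act}
\sigma(x)=\beta_1x+\beta_2+\beta_3\sqrt{(x-\beta_4)^2+\beta_5^2},
\end{equation}
with $\beta_1>|\beta_3|$ and $\beta_5\neq0$. This class contains the linear encoders and those of~\cite{otto}, whatever their biorthogonal weights. Each factor is a diffeomorphism followed by a coordinate projection, so the chart $(y,z)$ exists.

\subsection{The Latent PD+ Law}
Let $r(t)$, $t\ge0$, be a smooth latent reference with $r$, $\dot r$, and $\ddot r$ bounded. Set $e=y-r$ and $\cx=(e,\dot e)$. The law of~\cite{friedl} is
\begin{equation}
\label{eq:law}
\begin{aligned}
\tau_{\mathrm c}&=J\T\tc,\qquad \tc=\tff-k\KP e-k\KD\dot e,\\
\tff&=\Mt(y)\ddot r+\big(\Ct(y,\dot y)+\Dt(y)\big)\dot r+\gth(y).
\end{aligned}
\end{equation}
The symmetric positive-definite matrices $\KP,\KD$ are arbitrary, and $k>0$ sets their common scale. The law also applies to an underactuated plant $\tau_{\mathrm c}=B(q)u$ with $\operatorname{im}J\T\subseteq\operatorname{im}B$, which includes collocated control.

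With the operational-space inertia $\Lambda=(JM^{-1}J\T)^{-1}$~\cite{khatib}, the true encoded dynamics are $\Lambda\ddot y+h=\tc+\Lambda JM^{-1}f$, where
\[
h=\Lambda JM^{-1}\big((C+D)\dot q+g\big)-\Lambda\,d^2\rho(\dot q,\dot q).
\]
The closed loop therefore satisfies
\begin{equation}
\label{eq:err}
\Lambda\ddot e+(\Ct+\Dt+k\KD)\dot e+k\KP e=\Delta,
\end{equation}
with the disturbance
\begin{equation}
\label{eq:Delta}
\begin{aligned}
\Delta={}&(\Mt-\Lambda)\ddot r+(\Ct+\Dt)\dot y+\gth-h\\
&+\Lambda JM^{-1}f.
\end{aligned}
\end{equation}
Thus $\Delta$ compares the learned and true inverse dynamics. It collects the modeling and alignment errors, and its formula does not involve the gains.

\section{Global Tracking via RO-LNNs}
\label{sec:main}
The disturbance~\eqref{eq:Delta} is quadratic in the vertical velocity, which the controller does not measure. A global analysis must therefore bound the motion along the fibers. Sec.~\ref{sec:kappa} introduces the condition under which we do so, Sec.~\ref{sec:latent} derives the latent guarantees, and Sec.~\ref{sec:full} treats the full state.

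\subsection{A Geometric Damping Condition}
\label{sec:kappa}
We use the following bounds. None of them relates the learned dynamics to the true ones.

\begin{assumption}
\label{as:main}
\emph{(a)} The maps $M$, $M^{-1}$, $dM$, and $D$ are bounded, and $v\T Dv\ge c|v|^2$ for vertical $v$.
\emph{(b)} The maps $J$, $dJ$, and $(JJ\T)^{-1}$ are bounded.
\emph{(c)} $|g|\le L(1+|q|)$ and $V\ge c|q|^2-L(1+|y|^2)$.
\emph{(d)} The maps $\Mt$, $d\Mt$, and $\Dt$ are bounded, and $|\gth|\le L(1+|y|)$.
\end{assumption}

Part (d) can be enforced by smoothly saturating the inputs of the latent networks outside the training range.
Next, we specify how a latent velocity moves a fiber.

\begin{definition}
\label{def:lift}
A \emph{lift} is a smooth map $H:\R^n\to\R^{n\times d}$ such that $JH=I$ and $H$, $dH$ are bounded. It is \emph{admissible} if there are a smooth vector field $Y$ and a constant $a\ge0$ such that $dY$, $\partial_YM$, $JY-a\rho$, and $d(JY-a\rho)$ are bounded, and
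\begin{align}
g\T Y&\ge c(|Y|^2+|q|)-L(1+|y|),\label{eq:conf}\\
|H\T g|&\le L(1+|Y|+|y|).\label{eq:work}
\end{align}
\end{definition}

Admissibility is a confinement condition: $Y$ points outward, the potential pulls against it, and this pull dominates the work done along the lift. The \emph{pumping ratio} of $H$ is
\begin{equation}
\label{eq:kappa}
\kappa=\sup_{\substack{t\ge0,\ q\in\R^n\\ 0\ne v\in\ker J(q)}}
\frac{\big[-\ip{\nabla_v(H\dot r(t))}{v}\big]_+}{v\T D(q)v}.
\end{equation}
The numerator is the power that a vertical velocity gains when the fiber contracts, and the denominator is the power it dissipates. By Assumption~\ref{as:main}, $\kappa\le L\|\dot r\|_\infty$.
For the horizontal lift $H=M^{-1}J\T\Lambda$, the expression in brackets equals $\ip{\mathrm{II}(v,v)}{H\dot r}$, where $\mathrm{II}$ is the second fundamental form of the fiber.

Elastic plants with constrained encoders have admissible lifts, as the next proposition shows.

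\begin{proposition}[Admissible lifts]
\label{prop:lift}
Let $\rho$ be a constrained encoder and let Assumption~\ref{as:main}(a) hold. Suppose that $dg$ is bounded and $q\T g\ge c|q|^2-L$. Then Assumption~\ref{as:main}(b),(c) hold, and:
\begin{enumerate}
\item An admissible lift exists.
\item If $M$ is constant, the horizontal lift is admissible, with
\[
\kappa=\sup\frac{[-(\Lambda\dot r)\T d^2\rho(v,v)]_+}{v\T Dv}.
\]
\item If $\rho$ is linear and $g-Kq$ is bounded for some $K\succ0$, then $H=K^{-1}J\T(JK^{-1}J\T)^{-1}$ is admissible, with
\[
\kappa=\sup\frac{[-v\T(\partial_{H\dot r}M)v]_+}{2\,v\T Dv}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}[Proof sketch]
Constrained encoders are homogeneous of degree one up to a bounded defect. We can therefore take for $Y$ the radial field or its normalized vertical part, see App.~\ref{app:lift}.
\end{proof}

In case 3, $\kappa<1$ is a uniform version of the familiar condition $D+\frac12\dot M\succ0$ for oscillators with time-varying inertia, imposed only on the nullspace.

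\subsection{Global Analysis in the Latent Space}
\label{sec:latent}
From now on, constants are independent of $k$, of the initial time $t_0\ge0$, of the initial state, and of $f$. A subscript $R$ allows dependence on a bound $|X(t_0)|\le R$.

\subsubsection{Energy balance}
Let $A=\KD^{-1}\KP$ and $|e|_{\mathrm P}^2=e\T\KP e$. For $\eta>0$, let $b=e\min\{1,\eta/|e|_{\mathrm P}\}$ be the saturated error, and define
\begin{equation}
\label{eq:vars}
u=e-b,\qquad \nu=\dot r-Ab,\qquad w=\dot q-H\nu.
\end{equation}
The vector $\nu$ is a saturated Slotine--Li reference velocity~\cite{slotine}, and $w$ is the velocity relative to its lift.

\begin{proposition}[Dissipation]
\label{prop:diss}
Let Assumption~\ref{as:main} hold and let $H$ be admissible with $\kappa<1$. There exist $\eta>0$ and $k_0\ge1$ such that, for each $k\ge k_0$, some function $W(t,X)$ satisfies
\begin{equation}
\label{eq:Wbounds}
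c\le\frac{W}{1+|q|^2+|w|^2+k|u|^2}\le L
\end{equation}
and, almost everywhere along every closed-loop solution,
\begin{equation}
\label{eq:Wdot}
\dot W\le-c\sqrt W+L.
\end{equation}
\end{proposition}
\begin{proof}[Proof sketch]
We measure kinetic energy relative to $H\nu$, in the spirit of moving energies~\cite{fasso}. Its derivative contains a quadratic form in $w$. The condition $\kappa<1$ gives this form the right sign on vertical vectors, the saturation preserves the sign for arbitrarily large errors, and the gain controls the remaining directions. A cross term along $Y$, of the kind used in~\cite{wen}, adds dissipation in $q$. The complete proof is in App.~\ref{app:diss}.
\end{proof}

\subsubsection{Stability and convergence}
We can now state our main result.

\begin{theorem}[Global latent tracking]
\label{thm:latent}
Let Assumption~\ref{as:main} hold and suppose that some admissible lift has $\kappa<1$. There exist $k_0,R_*,\lambda,\gamma>0$, and for each $R$ constants $L_R,T_R$, with the following property. For all $k\ge k_0$, every solution of~\eqref{eq:plant},~\eqref{eq:law} with $|X(t_0)|\le R$ exists for all $t\ge t_0$, and:
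\begin{enumerate}
\item[(a)] $|X(t)|\le L_R$ for $t\ge t_0$, and $|X(t)|\le R_*$ for $t\ge t_0+T_R$.
\item[(b)] $\|\Delta\|_\infty\le L_R$, and
\[
|\cx(t)|\le L_R\,\mathrm e^{-\lambda(t-t_0)}|\cx(t_0)|+\frac{L_R}{k}\|\Delta\|_\infty.
\]
\item[(c)] $\limsup_{t\to\infty}|\cx(t)|\le\gamma/k$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
Proposition~\ref{prop:diss} gives the absorbing ball. A finite-time energy estimate shows that $L_R$ and $T_R$ do not grow with $k$. Parts (b) and (c) then follow from~\eqref{eq:err}, see App.~\ref{app:latent}.
\end{proof}

The gain threshold, the absorbing ball, the rate, and the ultimate error are all independent of the initial state. Since $L_R$ is independent of $k$, the state does not exhibit peaking~\cite{sussmann}.

\begin{corollary}[Embedded submanifold]
\label{cor:proj}
Under the hypotheses of Theorem~\ref{thm:latent}, parts (b) and (c) also hold, with other constants, for the projected error $\tilde x=(\tilde e,\dot{\tilde e})$, where $\tilde e=\varphi(y)-\varphi(r)$.
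\end{corollary}
\begin{proof}
The map $(y,\dot y)\mapsto(\varphi(y),d\varphi\,\dot y)$ is smooth and has a smooth left inverse, so it is bi-Lipschitz on bounded sets. Apply this on the two balls of part (a).
\end{proof}

\subsection{Global Analysis of the Original System}
\label{sec:full}
Since the control force annihilates vertical vectors, the full state can only follow motions that are compatible with the dynamics along the fibers.
In the chart $(y,z)$, let $p=M_{zy}\dot y+M_{zz}\dot z$ be the momentum conjugate to $z$, and let $\xi=(z,p)$. The map $X\mapsto(y,\dot y,\xi)$ is a diffeomorphism of $\R^{2n}$. The $z$-components of the Euler--Lagrange equations contain no control and take the form
\begin{equation}
\label{eq:xi}
\dot\xi=F(\xi,y,\dot y)+\big(0,(\partial q/\partial z)\T f\big)
\end{equation}
with $F$ smooth. The \emph{fiber dynamics}, i.e., the zero dynamics along $r$, are
\begin{equation}
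\label{eq:fiber}
\dot\xi=F(\xi,r(t),\dot r(t)).
\end{equation}
A \emph{feasible reference} $X_*$ is a trajectory with coordinates $(r,\dot r,\xi_*)$, where $\xi_*$ is a bounded solution of~\eqref{eq:fiber} on $[0,\infty)$. Under the hypotheses of Theorem~\ref{thm:latent}, every initial value $\xi_*(0)$ yields one (Lemma~\ref{lem:limit} in App.~\ref{app:full}).
We call $X_*$ \emph{fiber-stable} if there is $\lambda>0$ such that, for each $R$, all solutions of~\eqref{eq:fiber} with $|\xi(t_0)|\le R$ satisfy
\begin{equation}
\label{eq:fs}
|\xi(t)-\xi_*(t)|\le L_R\,\mathrm e^{-\lambda(t-t_0)}|\xi(t_0)-\xi_*(t_0)|.
\end{equation}
Let $x=X-X_*$, and let $\Delta_*(t)$ be the value of~\eqref{eq:Delta} at $X_*(t)$ with $f=0$. Unlike $\Delta$, this signal does not depend on the closed-loop state.

\begin{theorem}[Global full-order ISS]
\label{thm:full}
Under the hypotheses of Theorem~\ref{thm:latent}, a feasible reference $X_*$ is fiber-stable if and only if there exist $k_*,\lambda,\gamma>0$, and for each $R$ a constant $L_R$, such that
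\begin{equation}
\label{eq:fullISS}
\begin{aligned}
|x(t)|\le{}&L_R\,\mathrm e^{-\lambda(t-t_0)}|x(t_0)|\\
&+\gamma\big(\|\Delta_*\|_\infty/k+\|f\|_\infty\big)
\end{aligned}
\end{equation}
whenever $k\ge k_*$, $|X(t_0)|\le R$, and $\|f\|_\infty\le\bar f$.
\end{theorem}
\begin{proof}[Proof sketch]
On a fixed ball, sufficiency is a minimum-phase argument as in~\cite{byrnes,teel}. Theorem~\ref{thm:latent} makes it global, because its absorbing ball does not grow with $k$. Necessity follows by letting $k\to\infty$, see App.~\ref{app:full}.
\end{proof}

Fiber stability is automatic in two common situations.

\begin{corollary}
\label{cor:check}
Let Assumption~\ref{as:main} hold and let $H$ be admissible. Estimate~\eqref{eq:fullISS} holds for every feasible reference in each of the following cases.
\begin{enumerate}
\item $F$ is affine in $\xi$, and $\kappa<1$.
\item For each $|y|\le\bar r$, the restriction of $V$ to the fiber over $y$ has exactly one critical point, which is nondegenerate. Moreover, $|r|,|\ddot r|\le\bar r$ and $|\dot r|\le v_0$, where $v_0>0$ is a constant that depends on $\bar r$ but not on $r$.
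\end{enumerate}
\end{corollary}
\begin{proof}[Proof sketch]
An affine system with a uniform absorbing ball is exponentially stable. Case 2 applies the classical argument for slowly varying systems~\cite[Sec.~9.6]{khalil} inside the absorbing ball, see App.~\ref{app:check}.
\end{proof}

In case 1, the map $F$ is affine whenever, in the chart $(y,z)$, the matrices $M$ and $D$ depend only on $y$ and $V$ is quadratic in $z$. This is a common model of a linkage that carries linear elastic modes.

\section{Exact Reduced Models and Sharpness}
\label{sec:exact}
We now show that a better ROM cannot replace the conditions of Sec.~\ref{sec:main}.
We call a RO-LNN \emph{exact} if, for every smooth input $\check\tau(t)$ and every solution $y$ of~\eqref{eq:rom}, the curve $\varphi(y)$ solves~\eqref{eq:plant} with $\tau_{\mathrm c}=J\T\check\tau$ and $f=0$.
The reconstruction and prediction errors then vanish on all these trajectories. Moreover, the projection is $M$-orthogonal on the embedded submanifold, and $\varphi(r)$ defines a feasible reference $X_*$ with $\xi_*=0$ and $\Delta_*=0$ (App.~\ref{app:local}). This is the ideal case of~\cite{friedl}.

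\subsection{Local Stability for Arbitrary Gains}
Conjecture~1 of~\cite{friedl} predicts that the full closed loop is locally exponentially ISS when the plant is well reducible. We read its disturbances as forces that measure the departure from an exact RO-LNN, and represent them by $f$. The prediction is then that
\begin{equation}
\label{eq:localISS}
|x(t)|\le L\,\mathrm e^{-\lambda(t-t_0)}|x(t_0)|+\gamma\|f\|_\infty
\end{equation}
for all sufficiently small $|x(t_0)|$ and $\|f\|_\infty$, uniformly in $t_0$. Here the constants may depend on the gains.

\begin{proposition}
\label{prop:local}
Consider an exact RO-LNN and any $k>0$, without Assumption~\ref{as:main}. Then~\eqref{eq:localISS} holds if and only if
\begin{equation}
\label{eq:normal}
\dot\xi=\partial_\xi F(0,r(t),\dot r(t))\,\xi
\end{equation}
is uniformly exponentially stable. In particular, its validity does not depend on the gains.
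\end{proposition}
\begin{proof}[Proof sketch]
Exactness makes the linearized closed loop block triangular, see App.~\ref{app:local}.
\end{proof}

\subsection{A Four-DoF Plant That Attains the Threshold}
We identify $\R^2$ with $\mathbb C$ and take $q=(y,z)\in\mathbb C^2$, $\rho(q)=y$, and $\varphi(y)=(y,0)$. Let $\chi:\mathbb C\to\mathbb C$ be smooth and $1$-Lipschitz, with $|\chi|\le3$ and $\chi(y)=y$ for $|y|\le2$. For $0<\mu<1/3$ and $\delta>0$, consider the Lagrangian
\begin{equation}
\label{eq:example}
\mathcal L=\tfrac12|\dot q|^2+\tfrac\mu2\operatorname{Re}\big(\overline{\chi(y)}\,\dot z^2\big)-\tfrac12|q|^2
\end{equation}
with damping $D=\delta I$ and the circular reference $r(t)=\mathrm e^{2it}$. Along this reference the inertia of the fiber rotates, as in the classical asymmetric rotor~\cite{crandall}.

The latent model $\Mt=I$, $\Dt=\delta I$, $\Vt=\frac12|y|^2$ is exact, and Assumption~\ref{as:main} holds. Whenever $y$ is held fixed, $z$ is an exponentially stable linear oscillator. Case 3 of Proposition~\ref{prop:lift} gives the lift $H=(I\ 0)\T$, and since $|\dot r|=2$,
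\[
\kappa=\mu/\delta.
\]

\begin{theorem}[Sharpness]
\label{thm:sharp}
For the plant~\eqref{eq:example} with its exact RO-LNN, the following hold.
\begin{enumerate}
\item If $\kappa<1$, the conclusions of Theorem~\ref{thm:latent} hold, and so does~\eqref{eq:fullISS} with $\Delta_*=0$.
\item If $\kappa\ge1$, the conclusion of Theorem~\ref{thm:latent} is false, and~\eqref{eq:localISS} fails for every choice of gains.
\item If $\kappa>1$, there is $\varepsilon_0>0$, depending only on $\mu$ and $\delta$, with the following property. For all $k>0$ and $\KP,\KD\succ0$, with $f=0$, Lebesgue-almost every $X(0)$ yields
\[
\limsup_{t\to\infty}|e(t)|\ge\varepsilon_0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
In a rotating frame, the fiber dynamics are linear and autonomous, and an eigenvalue crosses zero at $\kappa=1$. Beyond this value, accurate tracking forces $\xi$ either to grow exponentially or to vanish. The energy balance excludes the first alternative, and the second confines $X(0)$ to a stable manifold. The complete proof is in App.~\ref{app:sharp}.
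\end{proof}

\begin{remark}
The conjecture in~\cite{friedl} gives no formulas for its nullspace disturbances. Theorem~\ref{thm:sharp} refutes it in the form~\eqref{eq:localISS}. One could instead count as disturbances the nullspace forces that are linear in the state. An ISS inequality in that sense would not imply stability, since part 3 exhibits a persistent error from initial states arbitrarily close to the reference.
\end{remark}

\subsection{A Linear Plant with a Curved Encoder}
Fiber stability does not follow from $\kappa<1$. Take $n=2$, $M=D=I$, $V=\frac12|q|^2$, $\varphi(y)=(y,0)$, and
\[
\rho(q)=q_1+\sqrt{1+q_2^2}-1.
\]
The latent model $\ddot y+\dot y+y=\check\tau$ is exact. Assumption~\ref{as:main} holds, and the horizontal lift is admissible with $Y=q$ and $a=1$. For a constant reference, $\kappa=0$ and Theorem~\ref{thm:latent} applies.
With $z=q_2$, however, equation~\eqref{eq:normal} is equivalent to $\ddot z+\dot z+(1-r)z=0$. Hence~\eqref{eq:localISS} fails for $r\ge1$, whatever the gains.
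The encoder $\rho(q)=q_1$ gives $\ddot z+\dot z+z=0$ instead. The two encoders agree to first order on the embedded submanifold, so data on that submanifold cannot distinguish them.

\section{Discussion}
\label{sec:discussion}
This paper gives global guarantees for latent PD+ control under growth bounds, confinement, and the condition $\kappa<1$. In this regime, a large gain attenuates modeling and alignment errors of any size. What the gain cannot always overcome is the power injected into the fibers. For plants with constant inertia, Proposition~\ref{prop:lift} expresses this power through the latent momentum and the vertical Hessian of the encoder, which suggests penalizing that Hessian during training.

The results have several limitations. The global theorems require a large gain, which we have not optimized, whereas the local analysis of~\cite{friedl} allows any gain. The constant $1$ is optimal over the class, but we do not claim that $\kappa<1$ is necessary for each individual plant. Evaluating $\kappa$ also requires information on the true inertia and damping. Finally, actuator saturation, sampling, and non-collocated actuation are not covered.

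\appendix

\subsection{Proof of Proposition~\ref{prop:lift} --- Admissible Lifts}
\label{app:lift}
\textbf{Encoder and potential.}
For a smooth map $\psi$, let $E_\psi(x)=d\psi|_x\,x-\psi(x)$. Call $\psi$ tame if $d\psi$, $d^2\psi$, $E_\psi$, and $dE_\psi$ are bounded and $d\psi\,d\psi\T\succeq cI$.
Surjective affine maps are tame. So are the activations~\eqref{eq:act}, since $\sigma'\ge\beta_1-|\beta_3|$, $\sigma''=O(|x|^{-3})$, $E_\sigma'=x\sigma''$, and
\[
E_\sigma=-\beta_2+\beta_3\frac{\beta_4(x-\beta_4)-\beta_5^2}{\sqrt{(x-\beta_4)^2+\beta_5^2}}.
\]
Tame maps are closed under composition, by the chain rule and the identity $E_{\psi_2\circ\psi_1}=d\psi_2\,E_{\psi_1}+E_{\psi_2}\circ\psi_1$.
Hence $\rho$ is tame. This gives Assumption~\ref{as:main}(b) and $|Jq|\le L(1+|y|)$.
Boundedness of $dg$ gives $|g|\le L(1+|q|)$. Integrating $q\T g\ge c|q|^2-L$ along rays from the unit sphere gives $V\ge c|q|^2-L$.

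\textbf{Case 1.}
Write $\langle q\rangle=\sqrt{1+|q|^2}$ and $J^+=J\T(JJ\T)^{-1}$. Take $a=0$ and
\[
Y=(I-J^+J)\,q/\langle q\rangle.
\]
This field is vertical, and $Y$, $dY$, and $\partial_YM$ are bounded. Since $|g\T J^+Jq|\le L\langle q\rangle\langle y\rangle$, there is a constant $L_1$ such that
\[
\ell:=g\T Y+L_1\langle y\rangle\ge c\langle q\rangle.
\]
This proves~\eqref{eq:conf}. Define $H=J^+-Yg\T J^+/\ell$, so that $JH=I$. As $|d\ell|\le L\langle q\rangle$, the map $g/\ell$ and its derivative are bounded, and $H$ is a lift. Finally, $g\T H=L_1\langle y\rangle\,g\T J^+/\ell$, which proves~\eqref{eq:work}.

\textbf{Case 2.}
The horizontal lift and its derivative are bounded by Assumption~\ref{as:main}(b). Take $Y=q$ and $a=1$. Then $JY-\rho=E_\rho$ and $\partial_YM=0$, while~\eqref{eq:conf} and~\eqref{eq:work} follow from the bounds on $g$.
For $Z=M^{-1}J\T\Lambda\dot r$ and $Jv=0$, identity~\eqref{eq:stretch} gives $\ip{\nabla_vZ}{v}=(\Lambda\dot r)\T d^2\rho(v,v)$.

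\textbf{Case 3.}
Take $Y$ and $a$ as in case 1. The identity $H\T Kq=(JK^{-1}J\T)^{-1}y$ gives~\eqref{eq:work}. Since $H$ is constant, the formula for $\kappa$ follows from~\eqref{eq:stretch}.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:diss} --- Dissipation}
\label{app:diss}
We take $k\ge1$ and increase its lower bound finitely many times. In expressions such as $\nabla_w(H\nu)$, the vector $\nu$ is held fixed.

\textbf{Choice of $\eta$.}
Let $s=Jw=\dot e+Ab$, and define
\[
Q_\nu(w)=w\T Dw+\ip{\nabla_w(H\nu)}{w}.
\]
For vertical $v$, definition~\eqref{eq:kappa} gives $Q_{\dot r}(v)\ge(1-\kappa)v\T Dv$. Moreover, $|Q_\nu(v)-Q_{\dot r}(v)|\le L\eta|v|^2$. We fix $\eta\le1$ so small that $Q_\nu(v)\ge c|v|^2$ for all vertical $v$. Since $w-Hs$ is vertical and $Q_\nu$ has bounded coefficients, Young's inequality yields
\begin{equation}
\label{eq:Q}
Q_\nu(w)\ge c|w|^2-L|s|^2.
\end{equation}

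\textbf{Relative dynamics.}
The map $e\mapsto b$ is the projection onto a ball in the norm $|\cdot|_{\mathrm P}$. It is therefore Lipschitz, and $\frac12|u|_{\mathrm P}^2$ is a $C^1$ function of $e$ with gradient $\KP u$. In particular, all quantities below are locally absolutely continuous along solutions, and $|\dot b|\le L|\dot e|$ almost everywhere.
If $u\neq0$, then $u$ is a positive multiple of $b$ and $|b|_{\mathrm P}=\eta$. As $\KP A=\KP\KD^{-1}\KP\succ0$, we obtain
\begin{equation}
\label{eq:ub}
u\T\KP Ab\ge c|u|.
\end{equation}
With $\tau_0=\tff-\gth$, the control~\eqref{eq:law} reads
\begin{equation}
\label{eq:tc}
\tc=\tau_0+\gth-k\KD s-k\KP u.
\end{equation}
Subtracting $M\nabla_t(H\nu)$ from~\eqref{eq:plant} gives
\begin{equation}
\label{eq:rel}
M\nabla_tw=-g+J\T\tc-Dw-M\nabla_w(H\nu)+f_0,
\end{equation}
where $f_0=f-DH\nu-M\nabla_{H\nu}(H\nu)-MH\dot\nu$.
Since $b$ and $\nu$ are bounded and $\dot y=s+\nu$, Assumption~\ref{as:main} implies
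\begin{equation}
\label{eq:rem}
\begin{aligned}
|\tau_0|+|f_0|&\le L(1+|s|),\qquad |s|\le L|w|,\\
|y|+|\gth|&\le L(1+|u|).
\end{aligned}
\end{equation}

\textbf{Energy.}
Consider
\[
\mathcal E=\tfrac12\ip{w}{w}+V(q)-\Vt(y)+\tfrac k2|u|_{\mathrm P}^2.
\]
We differentiate using~\eqref{eq:tc}, \eqref{eq:rel}, $\dot q=w+H\nu$, $\dot y=s+\nu$, and $\dot e=s-Ab$. The terms $g\T w$, $\gth\T s$, and $ks\T\KP u$ cancel, leaving
\begin{align*}
\dot{\mathcal E}={}&-Q_\nu(w)-ks\T\KD s-ku\T\KP Ab\\
&+(H\T g-\gth)\T\nu+s\T\tau_0+w\T f_0.
\end{align*}
By~\eqref{eq:work} and~\eqref{eq:rem}, the second line is at most
\[
L(1+|Y|+|u|+|s|^2)+L|w|(1+|s|).
\]
With~\eqref{eq:Q}, \eqref{eq:ub}, and Young's inequality, we get for large $k$
\begin{equation}
\label{eq:Edot}
\dot{\mathcal E}\le-c\big(|w|^2+k|s|^2+k|u|\big)+L(1+|Y|).
\end{equation}

\textbf{Cross term.}
Set $\omega=JY-au$ and $Z=Y-H\omega$, so that $JZ=au$. Since $\omega=(JY-a\rho)+a(r+b)$, we have $|\omega|\le L$ and $|\dot\omega|\le L(1+|w|)$. Let $G=\ip{Z}{w}$. Then
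\begin{align*}
\dot G={}&\ip{\nabla_tZ}{w}-Z\T g+au\T\tc\\
&+Z\T\big(f_0-Dw-M\nabla_w(H\nu)\big).
\end{align*}
We bound the four terms in order.
First, $\nabla_tZ=\nabla_wY+\nabla_{H\nu}Y-\nabla_t(H\omega)$. Here $\ip{\nabla_wY}{w}\le L|w|^2$ by~\eqref{eq:stretch}, while $|\nabla_{H\nu}Y|\le L(1+|Y|)$ and $|\nabla_t(H\omega)|\le L(1+|w|)$. Thus
\[
\ip{\nabla_tZ}{w}\le L(1+|Y|+|w|)|w|.
\]
Second,~\eqref{eq:conf} and~\eqref{eq:work} give
\[
-Z\T g\le-c(|Y|^2+|q|)+L(1+|Y|+|u|).
\]
Third,~\eqref{eq:tc} gives, for large $k$,
\begin{align*}
u\T\tc&\le L|u|(1+|u|+k|s|)-ck|u|^2\\
&\le L(1+k|s|^2),
\end{align*}
and $a\ge0$. The fourth term is at most $L(1+|Y|)(1+|w|)$. Young's inequality now yields
\begin{equation}
\label{eq:Gdot}
\dot G\le-c(|Y|^2+|q|)+L\big(1+|w|^2+k|s|^2+|u|\big).
\end{equation}

\textbf{Conclusion.}
Let $W=\mathcal E+\epsilon G+L_0$. We have $V-\Vt\ge c|q|^2-L(1+|u|^2)$ and $|V|+|\Vt|\le L(1+|q|^2)$. Since $dY$ is bounded, also $|G|\le L(1+|q|)|w|$. Hence~\eqref{eq:Wbounds} holds for small $\epsilon$ and large $L_0$, both independent of $k$, once $k$ is large.
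Decreasing $\epsilon$ if necessary, we add~\eqref{eq:Edot} and $\epsilon$ times~\eqref{eq:Gdot}, and absorb $L|Y|$ into $\epsilon c|Y|^2$ and a constant. This gives
\[
\dot W\le-c\big(|w|^2+|q|+k|u|\big)+L.
\]
By~\eqref{eq:Wbounds}, $\sqrt W\le L(1+|w|^2+|q|+k|u|)$, which proves~\eqref{eq:Wdot}.\hfill$\square$

The constants in this proof depend on the reference only through bounds on $|r|$, $|\dot r|$, $|\ddot r|$, and $(1-\kappa)^{-1}$.

\subsection{Proof of Theorem~\ref{thm:latent} --- Global Latent Tracking}
\label{app:latent}
\textbf{Absorbing ball.}
By~\eqref{eq:Wdot}, there is a constant $W_*$ such that $\dot W\le-c\sqrt W$ whenever $W\ge W_*$. For any $t_1\ge t_0$, it follows that
\begin{equation}
\label{eq:absorb}
\begin{aligned}
W(t)&\le\max\{W(t_1),W_*\}&&\text{for }t\ge t_1,\\
W(t)&\le W_*&&\text{for }t\ge t_1+L\sqrt{W(t_1)}.
\end{aligned}
\end{equation}
Since $|X|^2\le LW$, all solutions are complete and eventually remain in a ball whose radius $R_*$ is independent of $k$.

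\textbf{Uniformity in the gain.}
Initially $W(t_0)\le kL_R$. By~\eqref{eq:absorb} and~\eqref{eq:Wbounds}, this gives $|e(t)|\le L_R$ for all $t\ge t_0$. Consider the unsaturated variables
\[
\hat\nu=\dot r-Ae,\quad \hat w=\dot q-H\hat\nu,\quad \hat s=J\hat w=\dot e+Ae.
\]
Then $\tc=\tff-k\KD\hat s$, with $|\hat\nu|\le L_R$ and $|\dot{\hat\nu}|+|\tff|\le L_R(1+|\hat w|)$. Identity~\eqref{eq:rel} also holds for $(\hat\nu,\hat w)$. Hence $N=1+|q|^2+\frac12\ip{\hat w}{\hat w}$ satisfies
\[
\dot N\le L_RN-ck|\hat s|^2.
\]
On $[t_0,t_0+T]$, Gronwall's inequality gives $N\le L_{R,T}$ and $\int|\hat s|^2\le L_{R,T}/k$. Since $\dot e=-Ae+\hat s$ and $-A$ is Hurwitz,
\[
|e(t_0+T)|_{\mathrm P}\le L_R\,\mathrm e^{-cT}+L_{R,T}/\sqrt k.
\]
Choose $T=T(R)$, and then $k_1(R)$, so that the right-hand side is at most $\eta$ for $k\ge k_1(R)$.
For these gains, $|X|\le L_R$ on $[t_0,t_0+T]$ and $u(t_0+T)=0$, so $W(t_0+T)\le L_R$.
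For $k_0\le k\le k_1(R)$, we directly have $W(t_0)\le k_1(R)L_R$.
In both cases,~\eqref{eq:absorb} proves (a). The bound $\|\Delta\|_\infty\le L_R$ follows from~\eqref{eq:Delta}.

\textbf{Latent estimate on a ball.}
Suppose that $|X(t)|\le R'$ for $t\ge t_1$. By~\eqref{eq:err},
\[
\dot{\hat s}=-k\Lambda^{-1}\KD\hat s+\Lambda^{-1}\Delta+\big(A-\Lambda^{-1}(\Ct+\Dt)\big)\dot e,
\]
where $cI\preceq\Lambda^{-1}\preceq LI$. With $|\hat s|_{\mathrm D}^2=\hat s\T\KD\hat s$, we obtain, wherever the differentiated norm is nonzero,
\begin{align}
\tfrac{d}{dt}|e|_{\mathrm P}&\le-c|e|_{\mathrm P}+L|\hat s|_{\mathrm D},\label{eq:de}\\
\tfrac{d}{dt}|\hat s|_{\mathrm D}&\le-ck|\hat s|_{\mathrm D}+L|\Delta|+L_{R'}|\cx|.\label{eq:ds}
\end{align}
Let $m=\max\{|e|_{\mathrm P},\ell_1|\hat s|_{\mathrm D}\}$, which is equivalent to $|\cx|$. Almost everywhere on $\{m>0\}$, the derivative of $m$ is that of a term attaining the maximum.
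Fix $\ell_1$ so large that~\eqref{eq:de} gives $\dot m\le-\lambda m$ when the first term attains it. Both $\ell_1$ and $\lambda>0$ are independent of $R'$.
When the second term attains it,~\eqref{eq:ds} gives $\dot m\le-(ck-L_{R'})m+L|\Delta|$.
Thus, for $k$ above some $k_2(R')$, we have $\dot m\le-\lambda m$ whenever $m>L\|\Delta\|_{[t_1,\infty)}/k$. By comparison,
\begin{equation}
\label{eq:ball}
|\cx(t)|\le L\,\mathrm e^{-\lambda(t-t_1)}|\cx(t_1)|+\frac Lk\|\Delta\|_{[t_1,\infty)},
\end{equation}
where the last norm is the essential supremum over $[t_1,\infty)$.

\textbf{Parts (b) and (c).}
Increase $k_0$ so that $k_0\ge k_2(R_*)$. On the ball of radius $R_*$ we have $|\Delta|\le L$. Applying~\eqref{eq:ball} with $t_1=t_0+T_R$ proves (c).

For (b), let $R'$ be the first bound in (a). If $k\ge k_2(R')$, we apply~\eqref{eq:ball} with $t_1=t_0$. Otherwise, along the given solution,~\eqref{eq:err} is a linear equation for $\cx$ with coefficients bounded by $L_R$. Gronwall's inequality and $k\le k_2(R')$ then give $|\cx|\le L_R(|\cx(t_0)|+\|\Delta\|_\infty/k)$ on $[t_0,t_0+T_R]$. Combining this with~\eqref{eq:ball} for $t_1=t_0+T_R$ proves (b).\hfill$\square$

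\subsection{Proof of Theorem~\ref{thm:full} --- Global Full-order ISS}
\label{app:full}
We first recover the fiber dynamics as a high-gain limit.

\begin{lemma}
\label{lem:limit}
Suppose that the conclusions of Theorem~\ref{thm:latent} hold. Then every solution of~\eqref{eq:fiber} is forward complete. The associated state with coordinates $(r,\dot r,\xi)$ satisfies the bounds of part (a). It is the pointwise limit, as $k\to\infty$, of the closed-loop solutions with the same initial state and $f=0$.
\end{lemma}
\begin{proof}
These closed-loop solutions have $\cx(t_0)=0$. By (a) and (b), they stay in one ball and satisfy $|\cx|\le L_R/k$. By~\eqref{eq:xi}, their components $\xi_k$ solve~\eqref{eq:fiber} up to an error $O(1/k)$. Gronwall's inequality shows that they converge uniformly on compact intervals, and the limit solves~\eqref{eq:fiber}. The bounds in (a) pass to the limit.
\end{proof}

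\textbf{Estimate~\eqref{eq:fullISS} implies fiber stability.}
Apply~\eqref{eq:fullISS} to the solutions of Lemma~\ref{lem:limit} and let $k\to\infty$. Since $X\mapsto(y,\dot y,\xi)$ is bi-Lipschitz on bounded sets, we obtain~\eqref{eq:fs}.

\textbf{Fiber stability implies~\eqref{eq:fullISS}.}
By Theorem~\ref{thm:latent}(a), there is a ball $\mathcal B$, independent of $k$, that contains $X_*$, the absorbing ball, and all solutions with $|x(t_0)|\le1$. Let $\Xi$ be a ball whose interior contains the $\xi$-components of $\mathcal B$, and let $\Phi(t';t,\xi)$ be the flow of~\eqref{eq:fiber}. Following the usual converse construction, define
\[
U(t,\xi)=\Big(\int_t^{t+T}|\Phi(t';t,\xi)-\xi_*(t')|^2\,dt'\Big)^{1/2}.
\]
Along~\eqref{eq:fiber}, the derivative of $U^2$ is the difference of the integrand at the two endpoints. By~\eqref{eq:fs}, we can fix $T$ so that it is at most $-\frac12|\xi-\xi_*(t)|^2$ on $\Xi$.
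Solutions starting in $\Xi$ are uniformly bounded, so the flow is uniformly bi-Lipschitz on $\Xi$ for times up to $T$. Hence $U$ is uniformly Lipschitz in $\xi$ and equivalent to $|\xi-\xi_*(t)|$ on $\Xi$.
Along a closed-loop solution in $\mathcal B$, equation~\eqref{eq:xi} therefore gives, where $U>0$,
\begin{equation}
\label{eq:dU}
\dot U\le-cU+L(m+|f|),
\end{equation}
with $m$ as in App.~\ref{app:latent}. On $\mathcal B$ we also have $|\Delta|\le|\Delta_*|+L(|x|+|f|)$.

Let $m_1=\max\{U,\ell_2m\}$, which is equivalent to $|x|$ on $\mathcal B$. We distinguish which term attains the maximum.
If it is $U$, then~\eqref{eq:dU} gives $\dot m_1\le-cm_1+L|f|$, provided $\ell_2$ is fixed large enough.
If it is $\ell_2|e|_{\mathrm P}$, then $\dot m_1\le-cm_1$ as before.
If it is $\ell_2\ell_1|\hat s|_{\mathrm D}$, then~\eqref{eq:ds} gives
\[
\dot m_1\le-(ck-L)m_1+L(|\Delta_*|+|f|).
\]
For $k$ above some $k_*\ge k_0$, we thus have $\dot m_1\le-\lambda m_1$ whenever $m_1>L(\|\Delta_*\|_\infty/k+\|f\|_\infty)$, with a possibly smaller $\lambda>0$.
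This proves~\eqref{eq:fullISS}, with constants independent of $R$, from any initial time after which $X$ stays in $\mathcal B$.

If $|x(t_0)|\le1$, then $t_0$ is such a time. Otherwise we use $t_0+T_R$, and note that $|x(t)|\le L_R\le L_R|x(t_0)|$ on $[t_0,t_0+T_R]$. This interval only changes the factor $L_R$ in~\eqref{eq:fullISS}.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:check} --- Fiber Stability}
\label{app:check}
By Theorem~\ref{thm:full}, it suffices to verify $\kappa<1$ and~\eqref{eq:fs}. When $\kappa<1$, Lemma~\ref{lem:limit} provides a radius $R_\xi$ such that all solutions of~\eqref{eq:fiber} with $|\xi(t_0)|\le R$ satisfy $|\xi|\le R_\xi$ after a time that depends only on $R$.

\textbf{Case 1.}
Differences of solutions obey a linear equation with bounded coefficients. Compare the solution starting at $0$ with any solution starting at norm $4R_\xi$. After a time $T$ independent of $t_0$, their distance is at most $2R_\xi$. The transition matrix over any interval of length $T$ therefore has norm at most $1/2$, which implies~\eqref{eq:fs}.

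\textbf{Case 2.}
Take $v_0\le1$ so small that $\kappa\le1/2$. By the observation that ends App.~\ref{app:diss}, one radius $R_\xi$ serves for all references under consideration.

For fixed $|y|\le\bar r$, the frozen system $\dot\xi=F(\xi,y,0)$ is a Lagrangian system on the fiber. Its damping is positive definite, and its potential is proper and bounded below. The unique critical point is thus a nondegenerate minimum. The corresponding equilibrium $\xi_0(y)$ is globally asymptotically stable by LaSalle's principle, and its linearization $A_0(y)$ is Hurwitz. By the implicit function theorem, $\xi_0$ is smooth.

Let $\Pi(y)\succ0$ solve $\Pi A_0+A_0\T\Pi=-I$, and define the ellipsoids $\Omega_\varrho(y)=\{\xi:|\xi-\xi_0(y)|_{\Pi(y)}\le\varrho\}$. By compactness, for small $\varrho$ and $v_0$,
\[
\tfrac{d}{dt}\Pi(r)+\Pi\,\partial_\xi F+\partial_\xi F\T\,\Pi\preceq-\tfrac12I
\quad\text{on }\Omega_\varrho(r(t)).
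\]
Since the ellipsoids are convex, two solutions of~\eqref{eq:fiber} inside them approach each other at a uniform exponential rate.
The curve $\xi_0(r(t))$ solves~\eqref{eq:fiber} up to an error $O(v_0)$. Inside the ellipsoids, the same inequality therefore gives
\[
\tfrac{d}{dt}|\xi-\xi_0(r)|_\Pi\le-c|\xi-\xi_0(r)|_\Pi+Lv_0.
\]
Hence the tube $\Omega_\varrho(r(t))$ is forward invariant for small $v_0$. Likewise, each frozen flow preserves the interior of $\Omega_{\varrho/2}(y)$.

Every frozen solution enters this interior. By compactness, there is a single time $T_1$ by which it has done so for all $|y|\le\bar r$ and all initial values $|\xi|\le R_\xi$.
Over an interval $[t_1,t_1+T_1]$, equation~\eqref{eq:fiber} differs by $O(v_0)$ on bounded sets from the system frozen at $r(t_1)$. After a last reduction of $v_0$, continuous dependence shows that $|\xi(t_1)|\le R_\xi$ implies $\xi(t_1+T_1)\in\Omega_\varrho(r(t_1+T_1))$.

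Thus $\xi_*$ and every solution with $|\xi(t_0)|\le R$ lie in the tube after a time that depends only on $R$ and $\|\xi_*\|_\infty$. Until then, Gronwall's inequality bounds their distance by $L_R|\xi(t_0)-\xi_*(t_0)|$. This proves~\eqref{eq:fs}.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:local} --- Local Full-order Stability}
\label{app:local}
\textbf{Consequences of exactness.}
At a given latent state, changing the input by $\check\tau$ changes $\ddot y$ by $\Mt^{-1}\check\tau$ and $\ddot q$ by $M^{-1}J\T\check\tau$. Exactness therefore gives $M\,d\varphi=J\T\Mt$ on $\{z=0\}$. Hence $\operatorname{im}d\varphi$ is $M$-orthogonal to $\ker J$, i.e., $M_{zy}(y,0)=0$, and $\Lambda=\Mt$ there. In particular, $\xi=0$ is equivalent to $z=\dot z=0$.
Every smooth latent curve solves~\eqref{eq:rom} for some input. It follows that $F(0,y,\dot y)=0$ for all $(y,\dot y)$. It also follows that the learned and true inverse dynamics agree at $\xi=0$, so $\Delta=0$ when $\xi=0$ and $f=0$.

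\textbf{Linearization.}
For $f=0$, the linearization of the closed loop at $(\cx,\xi)=0$ thus consists of~\eqref{eq:normal} and
\[
\Mt\ddot e+(\Ct+\Dt+k\KD)\dot e+k\KP e=\partial_\xi\Delta\,\xi,
\]
with bounded coefficients evaluated along the reference. For $\xi=0$, this equation is uniformly exponentially stable, as in~\cite[Cor.~2]{friedl}. Indeed, since $\frac{d}{dt}\Mt-2\Ct$ is skew-symmetric, the derivative of
\[
\tfrac12\dot e\T\Mt\dot e+\tfrac k2e\T\KP e+\epsilon\,e\T\Mt\dot e
\]
is at most $-c|\dot e|^2-\epsilon c|e|^2+\epsilon L(|\dot e|^2+|e||\dot e|)$, with gain-dependent constants. For small $\epsilon$, the function is positive definite and this bound is negative definite. The triangular linearization is therefore uniformly exponentially stable if and only if~\eqref{eq:normal} is.

We conclude with two standard results~\cite[Thms.~4.14, 4.15]{khalil}. They apply to a smooth system whose Jacobian is bounded and Lipschitz near an equilibrium, uniformly in time, as is the case here.
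First, the equilibrium is locally exponentially stable if and only if its linearization is exponentially stable. With $f=0$, this proves necessity.
Second, a locally exponentially stable equilibrium has a local Lyapunov function $\vartheta$, equivalent to $|x|^2$, with $\dot\vartheta\le-c|x|^2$ and $|\partial_x\vartheta|\le L|x|$. Including the force gives $\dot\vartheta\le-c|x|^2+L|x||f|$, which yields~\eqref{eq:localISS} for small data.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sharp} --- Sharpness}
\label{app:sharp}
For $f=0$, the $z$-equation of~\eqref{eq:example} is
\begin{equation}
\label{eq:z}
p=\dot z+\mu\chi(y)\dot{\bar z},\qquad \dot p+\delta\dot z+z=0.
\end{equation}
It is real-linear in $\xi=(z,p)$. Part 1 thus follows from Theorem~\ref{thm:latent} and Corollary~\ref{cor:check}.

\textbf{Spectrum of the fiber dynamics.}
For $y=r$, the rotating variable $\hat\xi=\mathrm e^{-it}\xi$ satisfies an autonomous equation $\dot{\hat\xi}=N_0\hat\xi$ on $\R^4$. With $z=\mathrm e^{it}\zeta$, it is equivalent to
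\[
\ddot\zeta+\delta\dot\zeta+i(2\dot\zeta+\delta\zeta)+\mu(\ddot{\bar\zeta}+\bar\zeta)=0.
\]
Separating real and imaginary parts shows that the eigenvalues of $N_0$ are the roots of
\[
P(s)=(s^2+\delta s)^2+(2s+\delta)^2-\mu^2(s^2+1)^2.
\]
The leading coefficient is $1-\mu^2>0$, and $P(0)=\delta^2-\mu^2$. Hence $0$ is a root if $\kappa=1$, and there is a positive root if $\kappa>1$.

\textbf{Part 2.}
For $\kappa\ge1$, the fiber dynamics have solutions of nondecreasing norm and arbitrarily large amplitude. By Lemma~\ref{lem:limit}, the conclusion of Theorem~\ref{thm:latent} cannot hold. Since~\eqref{eq:normal} coincides here with~\eqref{eq:fiber}, Proposition~\ref{prop:local} excludes~\eqref{eq:localISS}.

\textbf{Part 3: choice of $\varepsilon_0$.}
Let $\kappa>1$. For real $\omega$, we have $\operatorname{Im}P(i\omega)=2\delta\omega(2-\omega^2)$. Moreover, $P(0)<0$ and $P(\pm i\sqrt2)=-4-\delta^2-\mu^2<0$. Thus $N_0$ has no imaginary eigenvalue.
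Subtracting a Lyapunov form on its stable subspace from one on its unstable subspace, and rescaling, we obtain a symmetric $S$ with $SN_0+N_0\T S\succeq2I$.

For $|e|\le1$, equation~\eqref{eq:z} reads $\dot{\hat\xi}=(N_0+N_1(t))\hat\xi$ with $|N_1|\le L|e|$, where $L$ depends only on $\mu$ and $\delta$. We can therefore fix $\varepsilon_0\in(0,1]$, depending only on $\mu$ and $\delta$, such that
\begin{equation}
\label{eq:cone}
\tfrac{d}{dt}\big(\hat\xi\T S\hat\xi\big)\ge|\hat\xi|^2\qquad\text{whenever }|e|\le\varepsilon_0.
\end{equation}

\textbf{Part 3: energy growth.}
Fix any gains and let constants depend on them. Here $\tff=\ddot r+\delta\dot r+y$. The energy $\mathcal E_0=\frac12\dot q\T M\dot q+\frac12|z|^2+\frac k2|e|_{\mathrm P}^2$ satisfies
\begin{align*}
\dot{\mathcal E}_0={}&-\delta|\dot q|^2-k\dot y\T\KD\dot y-ke\T\KP\dot r\\
&+\dot y\T(\ddot r+\delta\dot r+k\KD\dot r)\;\le\;L\big(1+\sqrt{\mathcal E_0}\big).
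\end{align*}
All solutions are therefore complete, and $|\xi(t)|$ grows at most linearly.

\textbf{Part 3: the exceptional set.}
Suppose that $\limsup_{t\to\infty}|e(t)|<\varepsilon_0$, so that~\eqref{eq:cone} holds from some time on.
If $\hat\xi\T S\hat\xi$ were positive at a later time, it would grow exponentially, contradicting the energy bound. It is thus nonpositive, and integrating~\eqref{eq:cone} gives $\int|\hat\xi|^2<\infty$. Since $|\dot{\hat\xi}|\le L|\hat\xi|$, it follows that $\xi\to0$.
The $y$-equation has the form
\[
\ddot e+(\delta I+k\KD)\dot e+k\KP e=O(|\xi|^2),
\]
and its left-hand side is exponentially stable. Hence $\cx\to0$ as well, and $X-X_*\to0$.

The closed loop is $\pi$-periodic. Its period map is a local diffeomorphism of $\R^8$ with fixed point $X_*(0)$. The multipliers at this point are the four latent ones, which lie inside the unit circle, and the numbers $-\mathrm e^{\pi s}$ with $P(s)=0$. The fixed point is therefore hyperbolic and has an unstable direction.
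By the stable manifold theorem, every orbit that converges to it eventually lies in a local submanifold of positive codimension. The initial states of such orbits are contained in countably many preimages of this submanifold under local diffeomorphisms, and thus form a null set.\hfill$\square$

\end{document}
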